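# Gradient Learning with Policy Prediction Reaches an Approximate Nash Equilibrium in Expected Quasi-Polynomial Time, for Any Fixed Number of Agents

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient learners can cycle forever in general-sum games, and bounds on their convergence time are known mainly for special classes of games. This paper presents Gradient Ascent with Two-Sided Policy Prediction (GA-TPP). Its agents take finite, entropy-regularized gradient steps against predicted strategies placed alternately on either side of the current ones. They need exact gradients, a common clock, and a few shared numbers per step. We prove that in self-play GA-TPP stops at an $\varepsilon$-Nash equilibrium of every finite game with payoffs in $[0,1]$. For fixed $\varepsilon$ and a fixed number of agents with at most $n$ actions each, the expected number of steps is $n^{O(\log n\log\log n)}$. For two agents whose payoff matrices sum to a matrix of rank $r$, the same algorithm takes $n^{O(1)}(\log(2n)/\varepsilon)^{O(r+1)}$ expected steps. Both bounds come from a theorem about the logit equilibrium path: from a random initial policy, it is short and well conditioned with high probability, up to the precision needed for an $\varepsilon$-equilibrium.

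## 1 Introduction

A basic question in multi-agent learning (MAL) is whether agents that follow their own payoff gradients can reach a Nash equilibrium, and how long this takes. Singh et al. [1] analyzed gradient ascent in $2\times2$ games, and Zhang and Lesser [2] made it converge there by adding policy prediction. Song, Wang and Zhang [3] introduced GA-SPP, a version with a finite step size. They treated positive semi-definite games, a subclass of $2\times n$ games, and $2\times2$ games. They also observed that GA-SPP fails in three-player matching pennies, and they questioned whether gradient methods suit complex games.

Later guarantees cover further classes, such as rank-one games [4]. For arbitrary games there are impossibility theorems for uncoupled dynamics [5, 6]. Convergence can be obtained by random search [7] or by second-order path following [8], and recent work studies the cost of computing the updates of a Nash-convergent dynamic [9, 10]. The closest methods to ours follow the path of logit equilibria [11, 12]. Gemp et al. [13] do so by gradient descent, but prove no convergence rate. Worst-case results on path following are discouraging: Lemke–Howson paths can be exponentially long [14], and the endpoints of standard homotopies are PSPACE-hard to compute [15].

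This paper makes three contributions.

- **A learning rule.** GA-TPP follows the logit path through all its turning points, in time polynomial in the length and conditioning of the path (Proposition 1).
- **A bound on the path.** For fixed $\varepsilon$ and a fixed number of agents, both quantities are quasi-polynomial in every game, with high probability over the initial policy (Theorem 2). The payoffs are not perturbed, and the game may be degenerate.
- **A convergence time for all finite games.** The resulting bound (Theorem 1) becomes polynomial in $n$ and $1/\varepsilon$ in two-agent games of fixed rank. These include all three classes of [3].

For two agents and fixed $\varepsilon$, our bound matches the $n^{O(\log n)}$ enumeration algorithm of Lipton, Markakis and Mehta [16] up to a factor $\log\log n$ in the exponent. For some constant $\varepsilon$, Rubinstein [17] proved a lower bound of $n^{\log^{1-o(1)}n}$ under the exponential time hypothesis for PPAD. Centralized approximation schemes for fixed rank are also known [18]. We do not improve on these algorithms. The new fact is that a single gradient rule attains comparable bounds, and we know of no earlier such bound for a gradient rule or for the logit path.

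Several ingredients are borrowed. Opposite steps that cancel to first order appear in extremum seeking [19] and in the step sizes of Shugart and Altschuler [20]. Turning points are passed by pseudo-arclength continuation [21]. Our covering argument adapts correlation rounding [22]. Our estimate of near-critical values follows the polynomial-approximation approach of Yomdin [23] and Donaldson [24].

GA-TPP differs from GA-SPP in that it uses softmax policies instead of projections, cycles through prediction directions, and restarts when it shrinks its step size. The agents share a few numbers per step, so the impossibility theorems above do not apply. All results assume self-play, exact gradients and exact real arithmetic.

### Notation

- $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ is the maximum norm. The same symbols denote the induced operator norms.
- $e_a$ is the $a$-th coordinate vector.
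- $\sigma_{\min}(A)$ is the smallest of the $k$ singular values of a $k\times k$ or $k\times(k+1)$ matrix $A$.
- Constants in $O(\cdot)$ are absolute, unless a parameter is said to be fixed.
- $\mathrm{poly}$ denotes a quantity at most $(NT)^{O(1)}$, with $N$ and $T$ defined below. It hides no power of the number of actions.

## 2 Gradient Ascent

We first fix the model and then describe the regularized gradient used by the agents.

### 2.1 Normal-Form Games

There are $N\ge2$ agents. Each has between $2$ and $n$ actions, and $d$ is the total number of actions. Agent $i$ has a payoff function $V_i$ with values in $[0,1]$, extended multilinearly to mixed profiles $x=(x_1,\dots,x_N)\in\mathbb R^d$. Its gradient $F_i(x)$ has entries $V_i(a,x_{-i})$, and $F=(F_1,\dots,F_N)$. For $0<\varepsilon<1$, a profile is an **$\varepsilon$-Nash equilibrium** if

$$\max_a V_i(a,x_{-i})-V_i(x)\le\varepsilon\qquad\text{for every } i.$$

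**Definition 1.** The *rank* $\mathrm{rk}$ of a game is the least dimension of a subspace $U\subseteq\mathbb R^d$ with the following property: for some skew-symmetric matrix $S$ with entries in $[-1,1]$, we have $F(x)-Sx\in U$ for all profiles $x$.

Taking $S=0$ shows that $\mathrm{rk}\le d$. For two agents with payoff matrices $R$ and $C$, taking $S=\begin{pmatrix}0&R\\-R^{\mathsf T}&0\end{pmatrix}$ shows that $\mathrm{rk}\le\operatorname{rank}(R+C)$. Throughout the paper,

$$T=1+\frac{3+\ln n}{\varepsilon},\qquad K=1+\min\{N^2T^2,\ \mathrm{rk}\}.$$

Note that $K\le\mathrm{poly}$ and $\ln d\le\mathrm{poly}$.

### 2.2 Regularized Gradient Ascent in Iterated Games

Agent $i$ holds a vector of scores $\theta_i$ and plays the softmax strategy $x_i(\theta)\propto\exp(\theta_i)$. We write $F(\theta)$ for $F(x(\theta))$. Let $\xi\in[0,1]^d$ be the initial scores and $t$ a precision parameter. For $w=(\theta,t)$, put

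$$\Phi(w)=\theta-tF(\theta),\qquad G(w)=\xi-\Phi(w).$$

Up to a multiple of the all-ones vector, $G_i$ is the gradient in $x_i$ of $tV_i(x)-\mathrm{KL}(x_i\,\|\,x_i(\xi))$. Thus $\theta\leftarrow\theta+\eta G$ is exponentiated gradient ascent with a pull toward the initial policy.

The map $F$ is holomorphic on $\{\|\operatorname{Im}\theta\|<1/N\}$. There each $x_i(\theta)$ has $\ell_1$-norm at most $1/\cos(1/N)$, so $\|F\|\le2$. Cauchy's estimates give the following.

**Smoothness.** At all complex points within distance $1/(2N)$ of $\mathbb R^d\times[-1,T+1]$, the first and second derivatives of $\Phi$ are at most $\mathrm{poly}$. Distances and derivatives are measured here in the maximum norm.

**Lemma 1.** *If $t\ge T-1$ and $\|G(\theta,t)\|\le1$, then $x(\theta)$ is an $\varepsilon$-Nash equilibrium.*

*Proof.* The number $\ln\sum_a e^{\theta_i(a)}$ equals $\langle x_i,\theta_i\rangle$ plus the entropy of $x_i$. Hence $\max_a\theta_i(a)-\langle x_i,\theta_i\rangle\le\ln n$. The entries of $\theta-tF$ lie in $[-1,2]$, so no agent gains more than $(3+\ln n)/t\le\varepsilon$ by deviating. ∎

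**Definition 2.** The *logit set* is $\Gamma=\{w:G(w)=0,\ 0\le t\le T\}$. It is compact and contains $(\xi,0)$. Let $\operatorname{len}(\Gamma)$ be its one-dimensional Hausdorff measure, and put

$$\sigma(\Gamma)=\min_{w\in\Gamma}\sigma_{\min}(DG(w)),\qquad \kappa=\max\{1,\ \operatorname{len}(\Gamma),\ 1/\sigma(\Gamma)\}.$$

## 3 Gradient Ascent with Two-Sided Policy Prediction (GA-TPP)

Raising $t$ slowly during gradient ascent can fail for two reasons. A point of $\Gamma$ may repel the learners, and $\Gamma$ may turn back toward smaller $t$. Two-sided prediction deals with the first problem. For the second, the agents remember a checkpoint $c\in\mathbb R^{d+1}$ and a unit heading $v$, and they aim to advance a distance $h$ along $v$. Define

$$H(w)=\big(G(w);\ h-\langle v,w-c\rangle\big)\in\mathbb R^{d+1}.$$

The updating rule has three steps. Step 1 forms a prediction whose length shrinks with $|H|$. In Step 2, every agent ascends its regularized gradient at the prediction, and the last coordinate of $H$ adjusts $t$. Step 3 tests for equilibrium and advances the checkpoint.

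> **Algorithm 1: GA-TPP**
>
> For $\mu=\frac12,\frac14,\frac18,\dots$, perform the following *run*.
>
> Set $\eta=\mu^3$, $\gamma=\mu^{-2}$ and $h=\mu^4$. Draw a fresh $\xi$ uniformly from $[0,1]^d$. Set $w=c=(\xi,0)$ and $v=e_{d+1}$. Then perform $\mu^{-8}$ *sweeps*.
>
> A sweep goes through $a=1,\dots,d+1$. For each $a$ it executes Steps 1–2 with the sign $+$ and then with the sign $-$. It ends with Step 3.
>
> 1. $\bar w=w\pm\gamma\,|H(w)|\,e_a$.
> 2. $w\leftarrow w+\eta H(\bar w)$.
> 3. If $x(\theta)$ is an $\varepsilon$-Nash equilibrium, terminate. Otherwise, if $|H(w)|\le\mu h$, set $v\leftarrow(w-c)/|w-c|$ and then $c\leftarrow w$.

The division is valid because $|H(w)|\le\mu h$ forces $w\ne c$. One *iteration* is one execution of Steps 1–2.

An agent stores its own blocks of $w,c,v,\xi$ and the common last coordinates. In each iteration it needs its own gradient at the current and predicted profiles; the latter can be played as a trial round. The norms and inner products are sums over agents, so each agent announces only $O(1)$ numbers. No agent evaluates a second derivative or knows the rank of the game.

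### 3.1 Analysis of GA-TPP

We show that a run succeeds under the following condition, where $C_0$ is a sufficiently large absolute constant.

**Condition 1:** $\kappa<\infty$ and $\mu\le(dT\kappa)^{-C_0}$.

In this subsection $O^*(\cdot)$ hides factors $(dT\kappa)^{O(1)}$ whose exponents do not depend on $C_0$. Put $s_0=1/(6d\kappa)$. We first show that a sweep reduces $|H|$ whatever the signs of the eigenvalues of $DH$.

**Lemma 2.** *Assume Condition 1. Let a sweep start at $w$ with $t\in[-\frac12,T+\frac12]$, $\rho=|H(w)|\le2h$ and $\sigma_{\min}(DH(w))\ge s_0$. Then it reaches Step 3 at a point $w'$ with*

$$|w'-w|=O^*(\mu^2\rho),\qquad |H(w')|\le(1-\mu^2s_0^4/2)\,\rho .$$

*Proof.* If $\rho=0$, nothing moves. Otherwise let $J=DH(w)$. From an iterate $y$ with $|H(y)|\le2\rho$, the prediction is at distance at most $4\mu^2$ and the step has length $O^*(\mu\rho)$. By induction, all iterates of the sweep satisfy $|y-w|=O^*(\mu\rho)$ and $\rho/2\le|H(y)|\le2\rho$.

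We have $\eta=\mu^3$, $\eta\gamma=\mu$ and $\eta\gamma^2\rho\le2\mu^3$. By Taylor's formula, the step from $y$ is therefore

$$\pm\mu\,|H(y)|\,Je_a+O^*(\mu^3\rho).$$

Let $y\to y_1\to y_2$ be the two iterations with index $a$. Then $H(y_1)=H(y)+\mu|H(y)|J^2e_a+O^*(\mu^3\rho)$, so

$$|H(y_1)|=|H(y)|+\mu\langle H(w),J^2e_a\rangle+O^*(\mu^2\rho).$$

The two steps cancel to first order, leaving

$$y_2-y=-\mu^2\langle H(w),J^2e_a\rangle\,Je_a+O^*(\mu^3\rho).$$

Summing over $a$ gives $w'-w=-\mu^2J(J^2)^{\mathsf T}H(w)+O^*(\mu^3\rho)$. Hence

$$H(w')=\big(I-\mu^2J^2(J^2)^{\mathsf T}\big)H(w)+O^*(\mu^3\rho).$$

The symmetric matrix $\mu^2J^2(J^2)^{\mathsf T}$ has its eigenvalues in $[\mu^2s_0^4,1]$. Condition 1 makes the error at most $\mu^2s_0^4\rho/2$. ∎

**Proposition 1.** *In any finite game with payoffs in $[0,1]$, a run that satisfies Condition 1 terminates at an $\varepsilon$-Nash equilibrium.*

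*Proof.* Since $\sigma(\Gamma)>0$, the zero set of $G$ is a smooth curve near $\Gamma$. Its only point with $t=0$ is $(\xi,0)$, where the tangent is proportional to $(F(\xi),1)$. Follow the curve from this point into $t>0$, and let $g(\ell)$ be its arclength parametrization.

The curve cannot return to $t=0$ or close up, since either would require it to arrive at $(\xi,0)$ from $t<0$. As $\Gamma$ is compact and has finite length, $g$ first reaches $t=T$ at some $\ell^*\le\kappa$. Differentiating $G(g(\ell))=0$ twice, and using $g''\perp g'$, gives $|g''|=O^*(1)$.

We show by induction that at every checkpoint there is an $\ell\in[0,\ell^*]$ with

$$|c-g(\ell)|\le\sqrt\mu\,h,\qquad |G(c)|\le\mu h,\qquad\langle v,g'(\ell)\rangle\ge1/d.\tag{1}$$

Initially this holds with $\ell=0$. Suppose (1) holds. If $\ell+4dh>\ell^*$, then $c$ satisfies the hypotheses of Lemma 1, and the run terminated on reaching $c$. So assume $\ell+4dh\le\ell^*$.

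*The next checkpoint is reached.* Write a vector as $z=z_\perp+\lambda g'(\ell)$ with $z_\perp\perp g'(\ell)$. If $|DH(g(\ell))z|\le1$, then $|z_\perp|\le\kappa$ and $|\lambda|\le d(1+\kappa)$. Thus $\sigma_{\min}(DH(g(\ell)))\ge2s_0$. On a ball $B$ around $g(\ell)$ of radius $1/O^*(1)\le\frac12$, it follows that

$$\sigma_{\min}(DH)\ge s_0,\qquad |H(y)-H(y')|\ge s_0|y-y'|.\tag{2}$$

We have $|H(c)|\le2h$, so Lemma 2 applies to successive sweeps. Their displacements are bounded by a geometric series with sum $O^*(h)$, which keeps them in $B$. Within $\mu^{-3}$ sweeps they reach a point $c'$ with $|H(c')|\le\mu h$.

*It lies further along the curve.* The function $\ell'\mapsto\langle v,g(\ell')-c\rangle$ has absolute value at most $h/2$ at $\ell$. Its derivative lies in $[1/(2d),1]$ on $[\ell,\ell+4dh]$. It therefore equals $h$ at some $\ell'\in[\ell+h/2,\ell+4dh]$. Then $H(g(\ell'))=0$, and (2) gives $|c'-g(\ell')|\le\mu h/s_0\le\sqrt\mu\,h$. Moreover,

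$$c'-c=(\ell'-\ell)\,g'(\ell')+O^*(\sqrt\mu\,h).$$

So the new heading has inner product at least $1/2$ with $g'(\ell')$, and (1) holds again.

The checkpoint advances at most $2\kappa/h$ times. This takes at most $2\kappa\mu^{-7}\le\mu^{-8}$ sweeps. ∎

## 4 Convergence of GA-TPP

We now state the convergence theorem and the geometric result behind it.

**Theorem 1.** *If, in a finite $N$-agent game with payoffs in $[0,1]$, all agents follow GA-TPP, then they almost surely terminate at an $\varepsilon$-Nash equilibrium. The expected number of iterations is at most*

$$d^{O(1)}\,(NT)^{O(K)},\qquad\text{where } T=1+\frac{3+\ln n}{\varepsilon},\quad K=1+\min\{N^2T^2,\mathrm{rk}\}.$$

**Theorem 2.** *In any such game, let $\xi$ be uniform on $[0,1]^d$. There is a number $1\le\mathcal A\le d^{O(1)}(NT)^{O(K)}$ such that*

$$\mathbb E\operatorname{len}(\Gamma)\le\mathcal A,\qquad\Pr[\sigma(\Gamma)\le s]\le\mathcal A\sqrt s\quad\text{for all } s>0.$$

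*Proof of Theorem 1.* Theorem 2 and Markov's inequality give $\Pr[\kappa>y]\le2\mathcal A/\sqrt y$. Run $j$ has $\mu=2^{-j}$ and at most $2(d+1)2^{8j}$ iterations. By Proposition 1, it fails with probability at most $2^{-(j-j_0)/(2C_0)}$, for an integer $j_0$ with $2^{j_0}=(dT\mathcal A)^{O(1)}$.

The runs are independent, so run $j_0+i+1$ is started with probability at most $2^{-i^2/(4C_0)}$. The series $\sum_{i\ge0}2^{8i-i^2/(4C_0)}$ converges. Hence the expected number of iterations is $O(d\,2^{8j_0})$. ∎

The rest of this section proves Theorem 2. Near any point, the equation $G=0$ is well conditioned apart from $O(K)$ directions (Lemma 3). Only $\mathrm{poly}^K$ neighborhoods are needed to cover $\Gamma$ (Lemma 4). In each of them the problem reduces to an analytic map in $O(K)$ variables (Lemmas 5 and 6).

### 4.1 Few Directions Are Ill Conditioned

**Lemma 3.** *At every point of $\mathbb R^d\times[0,T]$ there is a real matrix $L$ of rank at most $4K$ with*

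$$\|L\|\le2NT,\qquad\|(D_\theta\Phi+L)^{-1}\|\le1+2NT.$$

*Proof.* Let $M=DF(\theta)$, so that $D_\theta\Phi=I-tM$. If $a$ and $b$ are actions of different agents $i$ and $j$, then

$$M_{ab}=x(b)\,\big[V_i(a,b,x_{-ij})-V_i(a,x_{-i})\big].$$

Otherwise $M_{ab}=0$. Thus $|M_{ab}|\le x(b)$, where $\sum_bx(b)=N$. We give two constructions, and use the one with the smaller rank bound.

*Rank at most $4N^2T^2$.* Equip $\mathbb R^d$ with the Hilbert norm $|z|_x^2=\sum_bx(b)z_b^2$. Then $|z|_x\le\sqrt N\|z\|$ and $\|Mz\|\le\sqrt N|z|_x$. In this space, the squared Hilbert–Schmidt norm of $M$ is

$$\sum_{a,b}x(a)M_{ab}^2/x(b)\le N^2.$$

So $tM$ has at most $4N^2T^2$ singular values above $1/2$. Let $P$ be the orthogonal projection onto the span of their right singular vectors, and put $L=tMP$. Then $\|L\|\le NT$.

The matrix $E=I-tM(I-P)=D_\theta\Phi+L$ has an inverse of norm at most $2$ in this Hilbert space. The identity $E^{-1}=I+tM(I-P)E^{-1}$ gives $\|E^{-1}\|\le1+2NT$.

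*Rank at most $\mathrm{rk}$.* Take $S$ and $U$ from Definition 1, and let $W=Dx(\theta)$. The matrix $W$ is block diagonal with blocks $\operatorname{diag}(x_i)-x_ix_i^{\mathsf T}$. It is positive semi-definite, and $z^{\mathsf T}Wz\le N\|z\|^2$. By the Cauchy–Schwarz inequality,

$$\|SWz\|\le\max_{\|y\|\le1}y^{\mathsf T}Wz\le\sqrt{N\,z^{\mathsf T}Wz}.$$

Put $L=t(M-SW)$. Its range lies in $U$, it satisfies $\|L\|\le2NT$, and $D_\theta\Phi+L=I-tSW$. If $z-tSWz=y$, skew-symmetry gives $z^{\mathsf T}Wz=z^{\mathsf T}Wy$. Hence $z^{\mathsf T}Wz\le y^{\mathsf T}Wy\le N\|y\|^2$, and so

$$\|(I-tSW)^{-1}\|\le1+NT.\tag{3}$$

This proves the lemma. ∎

### 4.2 Few Neighborhoods Cover the Logit Set

**Lemma 4.** *For every $r=1/\mathrm{poly}\le1$ there is $\delta=1/\mathrm{poly}\le r$, with $1/\delta$ an integer, such that the following holds. For every axis-parallel cube $Q\subset\mathbb R^d$ of side $\delta$, the tube*

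$$\mathcal T=\{w:0\le t\le T,\ \Phi(w)\in Q\}$$

*is covered by $\mathrm{poly}^K$ maximum-norm balls of radius $r$ with centers in $\mathcal T$.*

*Proof.* Again we prove two bounds and use the smaller.

*The bound $\mathrm{poly}^{1+\mathrm{rk}}$.* Let $\Psi_t(\theta)=\theta-tSx(\theta)$. By Hadamard's theorem, a $C^1$ self-map of $\mathbb R^d$ whose derivative has a uniformly bounded inverse is a diffeomorphism. So (3) shows that $\Psi_t^{-1}$ exists and is $(1+NT)$-Lipschitz.

Write $\Psi_t(\theta)=\Phi(w)+q(w)$, where $q=t(F-Sx)\in U$. For $w,w'\in\mathcal T$ we get

$$\|\theta-\theta'\|\le(1+NT)\big(\delta+\|q(w)-q(w')\|+N|t-t'|\big).$$

The pairs $(q,t)$ lie in a ball of radius $\mathrm{poly}$ in a normed space of dimension $1+\mathrm{rk}$. That ball splits into $\mathrm{poly}^{1+\mathrm{rk}}$ sets of diameter $\delta$. This gives the cover when $\delta=1/\mathrm{poly}$ is small enough.

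*The bound $\mathrm{poly}^{NT^2}$.* Put $\omega=r/(2T)$ and $m=\lceil2\omega^{-2}\ln(4d)\rceil\le\mathrm{poly}$. Take $\delta\le\min\{1/m,r/8\}$. Split $[0,T]$ into $\mathrm{poly}$ intervals of length at most $\delta$. Fix one interval, a point $t_0$ in it, and a point $\xi_0\in Q$. On the corresponding slice of $\mathcal T$,

$$\|\theta-\xi_0-t_0F(\theta)\|\le2\delta.\tag{4}$$

Two points of the slice whose gradients $F$ are within $\omega$ are themselves within $r$. It therefore suffices to bound the size of a finite subset $\mathcal S$ of the slice whose gradients are pairwise more than $\omega$ apart.

Draw $\theta$ uniformly from $\mathcal S$. Given $\theta$, draw independent joint actions $b,a^1,a^2,\dots$ from $x(\theta)$. Write $\mathcal H_j=(a^1,\dots,a^j)$, let $\mathrm I$ denote mutual information, and put

$$\alpha_j=\sum_i\mathrm I(\theta;b_i\mid\mathcal H_j).$$

All sampled actions are independent given $\theta$. Consequently,

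$$\mathrm I(\theta;a^{j+1}\mid\mathcal H_j)\le\alpha_j,\qquad\alpha_j-\alpha_{j+1}=\sum_i\mathrm I(b_i;a^{j+1}\mid\mathcal H_j).\tag{5}$$

Let $\bar x_i=\mathbb E[x_i\mid\mathcal H_j]$. Jensen's inequality and (4) give

$$
\begin{aligned}
\mathrm I(\theta;b_i\mid\mathcal H_j)&=\mathbb E\,\mathrm{KL}(x_i\|\bar x_i)\le\mathbb E\langle x_i-\bar x_i,\ln x_i\rangle\\
&=\mathbb E\langle x_i-\bar x_i,\theta_i\rangle\le4\delta+t_0\,\mathbb E\langle x_i-\bar x_i,F_i\rangle .
\end{aligned}
$$

The constant $\xi_0$ drops out because $x_i-\bar x_i$ has mean zero.

Given $\mathcal H_j$, the mean of $\langle x_i-\bar x_i,F_i\rangle$ is the difference of two means of $V_i(b_i,a^{j+1}_{-i})$. One is taken under the joint law of $b_i$ and $a^{j+1}$, and the other under the product of their marginals. By Pinsker's and Jensen's inequalities,

$$\mathbb E\langle x_i-\bar x_i,F_i\rangle\le\min\Big\{1,\sqrt{\mathrm I(b_i;a^{j+1}\mid\mathcal H_j)}\Big\}.$$

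Sum over $i$ and use (5). The nonincreasing sequence $\beta_j=\alpha_j-4N\delta$ satisfies

$$\beta_0\le NT,\qquad\beta_j\le T\sqrt{N(\beta_j-\beta_{j+1})}.$$

As long as $\beta_{j+1}>0$, this implies $1/\beta_{j+1}\ge1/\beta_j+1/(NT^2)$. Hence $\beta_j\le NT^2/(j+1)$ for all $j$. By the chain rule and (5),

$$\mathrm I(\theta;\mathcal H_m)\le NT^2(1+\ln m)+4N.$$

On the other hand, the samples often identify $\theta$. Estimate each entry $V_i(a,x_{-i})$ of $F$ by the average of $V_i(a,a^j_{-i})$ over $j\le m$. By Hoeffding's inequality, all $d$ errors are below $\omega/2$ with probability at least $1/2$. In that event the estimate determines $\theta$ within $\mathcal S$. Fano's inequality now gives

$$\ln|\mathcal S|\le2\,\mathrm I(\theta;\mathcal H_m)+2\ln2=O\big(NT^2\ln(NT)\big).$$

Taking a maximal $\mathcal S$ in each slice gives the cover. ∎

### 4.3 Analytic Maps in Few Variables

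The next lemma will be applied with noise of size $\beta$, roughly $1/d$. Its key feature is that only $\ln(1/\beta)$, rather than $1/\beta$, is raised to a power depending on the dimension.

**Lemma 5.** *Let $k\ge1$ and $0<\beta\le1/4$. Let $f:\{z\in\mathbb C^{k+1}:\|z\|<4\}\to\mathbb C^k$ be holomorphic, real at real points, and satisfy $\|f\|\le1$. Draw $u$ uniformly from $[-\beta,\beta]^k$, and put $\mathcal C_u=\{z\in[-1,1]^{k+1}:f(z)=u\}$. Then, for some $\mathcal B=(2k\ln(1/\beta))^{O(k)}$ and all $s>0$,*

$$\mathbb E\operatorname{len}(\mathcal C_u)\le\mathcal B,\qquad\Pr\big[\sigma_{\min}(Df(z))\le s\text{ for some }z\in\mathcal C_u\big]\le\mathcal B\beta^{-2}\sqrt s .$$

*Proof.* Let $\sigma_1\ge\dots\ge\sigma_k$ be the singular values of $Df$. Put $\Omega=\{z\in[-2,2]^{k+1}:\|f(z)\|\le2\beta\}$. We first prove that

$$\int_\Omega\prod_{j=1}^k(\sigma_j+\beta)\,dz\le(2k\ln(1/\beta))^{O(k)}\,\beta^k.\tag{6}$$

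The homogeneous Taylor term of $f$ of degree $j$ has norm at most $(\|z\|/4)^j$. With Cauchy's estimates, this shows that a Taylor polynomial $p$ of degree $m=O(\ln(k/\beta))$ satisfies $\|f-p\|\le\beta$ and $|Df-Dp|\le\beta$ on $[-2,2]^{k+1}$. The integrand in (6) is then at most

$$(3\beta)^k\sqrt{\det\big(I+\beta^{-2}Dp^{\mathsf T}Dp\big)}.$$

The map $z\mapsto(z,p(z)/\beta)$ sends $\Omega$ into $[-3,3]^{2k+1}$. By the Cauchy–Binet formula, the square root is at most the sum of the absolute Jacobians of its projections onto $k+1$ coordinates. There are at most $2^{2k+1}$ projections. By Bézout's theorem, each has at most $m^{k+1}$ nondegenerate preimages of any value. The area formula bounds the integral of each absolute Jacobian by $(6m)^{k+1}$, which proves (6).

*Length.* By the coarea formula, $\mathbb E\operatorname{len}(\mathcal C_u)\le(2\beta)^{-k}\int_\Omega\prod_j\sigma_j\,dz$. Now apply (6).

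*Conditioning.* Let $A=(2k)^{O(1)}\ge1$ bound the Euclidean norms of the first three derivatives of $f$ on $[-2,2]^{k+1}$. Put $\rho=\sqrt s$. We may assume $A\rho\le\beta$, since otherwise the claimed bound exceeds $1$ once $\mathcal B\ge A$. We must bound the volume of $f(\Sigma)$, where

$$\Sigma=\{z\in[-1,1]^{k+1}:\|f(z)\|\le\beta,\ \sigma_k(z)\le\rho^2\}.$$

Choose a maximal $\rho$-separated subset of $\Sigma$. Fix one of its points $z_0$, and let $B$ be the Euclidean ball of radius $\rho$ around it. With singular values evaluated at $z_0$, we claim that

$$\operatorname{vol}f(\Sigma\cap B)\le(2A)^{O(k)}\rho^{k+2}\prod_{j\le k-2}(\sigma_j+\beta).\tag{7}$$

Use the left singular vectors of $Df(z_0)$ as axes in $\mathbb R^k$. On $B$, the $j$-th coordinate of $f$ stays in an interval of length $2(\sigma_j+A\rho)\rho$. If $k\ge2$ and $\sigma_{k-1}\le8A\rho$, the last two intervals have length $O(A\rho^2)$, and (7) follows.

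Otherwise, let $y$ be the unit vector of the last axis. Put $\vartheta=4A\rho/\sigma_{k-1}\le\frac12$ if $k\ge2$, and $\vartheta=0$ if $k=1$. Each $z\in\Sigma\cap B$ has a unit vector $y_z$ with $|y_z^{\mathsf T}Df(z)|\le\rho^2$. Then $|y_z^{\mathsf T}Df(z_0)|\le2A\rho$, so $|y_z-y|\le\vartheta$ for a suitable sign of $y_z$.

Suppose $z,z'\in\Sigma\cap B$ and $f(z')-f(z)=\lambda y$. Put $\Delta=z'-z$. Taylor's formula gives $|Df(z)\Delta|\le|\lambda|+2A\rho^2$, and therefore

$$|y^{\mathsf T}Df(z)\Delta|\le2\rho^3+\vartheta(|\lambda|+2A\rho^2).$$

The same holds with $Df(z')$. The trapezoid rule along the segment from $z$ to $z'$ gives

$$\big|\lambda-\tfrac12y^{\mathsf T}(Df(z)+Df(z'))\Delta\big|\le A\rho^3.$$

Together these yield $|\lambda|\le6A\rho^3+4\vartheta A\rho^2$. For $k=1$ this is (7). For $k\ge2$, every line parallel to $y$ meets $f(\Sigma\cap B)$ in a set of diameter at most $22A^2\rho^3/\sigma_{k-1}$. Coordinate $k-1$ ranges over an interval of length at most $4\sigma_{k-1}\rho$. Fubini's theorem gives (7).

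Finally, the balls of radius $\rho/2$ around the chosen points have disjoint interiors and lie in $\Omega$. On each, $\sigma_j+\beta$ is at least half its value at the center. So the right side of (7) is at most $(2k)^{O(k)}\rho\beta^{-2}$ times the integral of $\prod_{j\le k}(\sigma_j+\beta)$ over that smaller ball. Sum over the centers, apply (6), and divide by $(2\beta)^k$. ∎

### 4.4 Length and Conditioning of the Logit Set

**Lemma 6.** *There is $r=1/\mathrm{poly}\le1$ with the following property. Let $w_0\in\mathbb R^d\times[0,T]$, and let $\xi$ be uniform on an axis-parallel cube $Q$ of side $\delta=1/\mathrm{poly}\le r$. Put $\Gamma'=\{w:\Phi(w)=\xi,\ \|w-w_0\|\le r\}$. Then, for all $s>0$,*

$$\mathbb E\operatorname{len}(\Gamma')\le d^{O(1)}\mathrm{poly}^K,$$

$$\Pr\big[\sigma_{\min}(D\Phi)\le s\text{ somewhere on }\Gamma'\big]\le d^{O(1)}\mathrm{poly}^K\sqrt s.$$

*Proof.* Write $w_0=(\theta_0,t_0)$, and take $L$ from Lemma 3 at $w_0$. By Auerbach's lemma, the range of $L$ has a basis of maximum-norm unit vectors whose coordinate functionals have norm one. Hence $L=YZ$, where $Y$ is $d\times k$, $Z$ is $k\times d$, $1\le k\le4K$, and $\|Y\|,\|Z\|\le\mathrm{poly}$. If $L=0$, take $k=1$ and both factors zero.

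*A local chart.* Define

$$\Xi(w)=\big(\Phi(w)+L(\theta-\theta_0),\ t\big).$$

Lemma 3 gives $\|D\Xi(w_0)^{-1}\|\le\mathrm{poly}$, and the second derivatives of $\Xi$ are at most $\mathrm{poly}$. The contraction proof of the inverse function theorem gives radii $r_1,r_2=1/\mathrm{poly}\le1$ with these properties:

- $\|Z\|r_1\le\frac12$.
- On the complex maximum-norm ball of radius $r_1$ around $w_0$, the map $\Xi$ is injective and $\|D\Xi^{-1}\|\le\mathrm{poly}$.
- The image of this ball contains the complex ball of radius $r_2$ around $\Xi(w_0)$.

The inverse is holomorphic and is real at real points.

Put $r_3=r_2/(8+8\|Y\|)$. Fix $\zeta\in\mathbb R^d$ with $\|\zeta-\Phi(w_0)\|\le r_2/2$. For $z=(z',z'')\in\mathbb C^k\times\mathbb C$ with $\|z\|<4$, define

$$w(z)=\Xi^{-1}(\zeta+r_3Yz',\ t_0+r_3z''),\qquad f(z)=r_3z'-Z(\theta(z)-\theta_0),$$

where $\theta(z)$ is the score part of $w(z)$. Then $f$ satisfies the hypotheses of Lemma 5, and

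$$\Phi(w(z))=\zeta+Yf(z).\tag{8}$$

Now choose $r=1/\mathrm{poly}<r_1$ small enough for the following to hold. Whenever real $w,u,\zeta$ satisfy $\|w-w_0\|\le r$, $\|u\|\le r$ and $\Phi(w)=\zeta+Yu$, we have $\|\zeta-\Phi(w_0)\|\le r_2/2$ and

$$z:=\big(u+Z(\theta-\theta_0),\ t-t_0\big)/r_3\in[-1,1]^{k+1}.$$

For this $z$ we have $w=w(z)$ and $f(z)=u$. Thus, when $\xi=\zeta+Yu$, the set $\Gamma'$ is empty or contained in $w(\mathcal C_u)$.

*Transferring length and conditioning.* The map $z\mapsto w(z)$ stretches Euclidean lengths by at most $d^{O(1)}\mathrm{poly}$. We also have

$$\sigma_{\min}(D\Phi(w(z)))\ge\frac{\min\{1,\sigma_{\min}(Df(z))\}}{d^{O(1)}\mathrm{poly}}.\tag{9}$$

To see this, assume $Df(z)$ is onto and let $y\in\mathbb R^d$. The vector $(\dot\theta,0)=D\Xi(w(z))^{-1}(y,0)$ satisfies $D\Phi\,(\dot\theta,0)=y-YZ\dot\theta$. Let $\dot z$ be the shortest solution of $Df\,\dot z=Z\dot\theta$. By (8), $D\Phi$ sends $(\dot\theta,0)+Dw\,\dot z$ to $y$. Bounding the norm of this preimage gives (9).

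*Averaging.* Let $u$ be uniform on $[-\beta,\beta]^k$, where $\beta=\delta/(d+d\|Y\|)$. Then $\beta\le\min\{r,1/4\}$, $\ln(1/\beta)\le\mathrm{poly}$ and $\beta^{-2}\le d^2\,\mathrm{poly}$. Lemma 5 therefore proves both claimed bounds for $\xi=\zeta+Yu$, uniformly in $\zeta\in\mathbb R^d$.

Let $Q^+$ be $Q$ enlarged by $\delta/d$ on every side. Since $\|Yu\|\le\delta/d$, every measurable $\psi\ge0$ satisfies

$$\int_Q\psi(\xi)\,d\xi\le\int_{Q^+}\mathbb E_u\,\psi(\zeta+Yu)\,d\zeta .$$

Moreover, $\operatorname{vol}Q^+/\operatorname{vol}Q=(1+2/d)^d\le e^2$. So both bounds hold for $\xi$ uniform on $Q$, at the cost of a factor $e^2$. ∎

*Proof of Theorem 2.* Take $r$ from Lemma 6 and then $\delta$ from Lemma 4. Partition $[0,1]^d$ into cubes of side $\delta$, and condition on the cube $Q$ that contains $\xi$. By Lemma 4, $\Gamma$ is covered by $\mathrm{poly}^K$ balls of radius $r$ that depend on $Q$ but not otherwise on $\xi$. Since $DG=-D\Phi$, summing the bounds of Lemma 6 over these balls proves both claims conditionally on $Q$. Averaging over $Q$ completes the proof. ∎

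## 5 Consequences in Normal-Form Games

We report no experiments. This section specializes Theorem 1, beginning with the classes of [3].

A positive semi-definite game in the sense of [3] satisfies

$$(x_1-x_1')^{\mathsf T}(R+C)(x_2-x_2')\ge0$$

for all strategies. Exchanging $x_1$ and $x_1'$ forces equality. Each entry of $R+C$ is then a row term plus a column term, so its rank is at most $2$. Every $2\times n$ game also has rank at most $2$. Theorem 1 gives the following bounds for payoffs in $[0,1]$.

| Games | Expected iterations to an $\varepsilon$-Nash equilibrium |
|---|---|
| Positive semi-definite games; all $2\times n$ games | $(n/\varepsilon)^{O(1)}$ |
| Two agents, $\operatorname{rank}(R+C)\le r$; all $r\times n$ games | $n^{O(1)}(\log(2n)/\varepsilon)^{O(r+1)}$ |
| All two-agent games | $n^{O(\varepsilon^{-2}\log n\,\log T)}$ |
| All games, with $N$ and $\varepsilon$ fixed | $n^{O(\log n\log\log n)}$ |
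| All games with $d$ actions in total | $(d/\varepsilon)^{O(d)}$ |

The last row gives time polynomial in $1/\varepsilon$ for the three examples that lie outside the theory of [3]: Shapley's game, a $2\times3$ game, and three-player matching pennies.

In the last example, tuning GA-SPP cannot make the equilibrium linearly contracting. The game Jacobian there has eigenvalues $-a$ and $ae^{\pm i\pi/3}$ for some $a>0$. With step size $\eta$ and prediction length $\gamma$, GA-SPP turns an eigenvalue $\lambda$ into the multiplier $1+\eta\lambda+\eta\gamma\lambda^2$. Put $p=\eta a$ and $q=\eta\gamma a^2$. The real multiplier is $1-p+q$, which is at least $1$ when $q\ge p$. The complex multipliers have squared modulus $1+p-q+p^2+pq+q^2$, which exceeds $1$ when $q\le p$.

## 6 Conclusion

GA-TPP combines policy prediction with a finite step size and, in self-play, reaches an $\varepsilon$-Nash equilibrium of every finite game. Its expected time is quasi-polynomial for fixed $\varepsilon$ and a fixed number of agents, and polynomial for two-agent games of fixed rank. These bounds rest on a property of the logit path that is independent of the learning rule.

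The constants in the exponents are large, and we make no claim of practical speed. We have also not shown that the iterates converge to an exact equilibrium if the stopping test is removed. Natural next problems are to remove the shared numbers and the restarts, to allow sampled payoffs, and to find the corresponding bound for stochastic games.
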